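# Which Convex Functions Arise from Doubly Nonnegative Relaxations of Nonconvex Quadratic Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly nonnegative relaxation of a quadratic program induces a convex underestimator of its objective function. We ask which convex functions are produced in this way once some variables are fixed or minimized out. For bounded feasible regions, we prove that they are exactly the Lipschitz continuous, semidefinite representable functions on polytopes. For unbounded feasible regions, a new restriction appears. In every dimension, a finite underestimator either decreases linearly along a ray or is bounded below by $-C\sqrt{1+\|x\|}$. We determine all possible decay exponents at infinity: they are the nonzero rational numbers $\alpha\le 1/2$, together with $\alpha=1$. In particular, neither the Frank–Wolfe theorem nor the theorem of Eaves carries over to the relaxation.

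## 1 Introduction

Given $Q\in\mathcal S^n$, $c\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider the quadratic program

$$
(QP)\qquad \ell^*=\inf_{x\in S}q(x),\qquad q(x)=x^TQx+2c^Tx,\qquad S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},
$$

where $S\neq\emptyset$. Let $\mathcal D^{n+1}$ be the cone of positive semidefinite and componentwise nonnegative matrices, and put

$$
\widehat Q=\begin{bmatrix}0&c^T\\ c&Q\end{bmatrix},\qquad
\widehat A=\begin{bmatrix}b^T\\-A^T\end{bmatrix}\begin{bmatrix}b^T\\-A^T\end{bmatrix}^T,\qquad
\mathcal F=\{Y\in\mathcal D^{n+1}:\langle\widehat A,Y\rangle=0\}.
$$

The doubly nonnegative relaxation minimizes $\langle\widehat Q,Y\rangle$ over the matrices $Y\in\mathcal F$ with $Y_{00}=1$. Yıldırım [14] observed that its optimal value $\ell_{\mathcal D}$ is the infimum over $S$ of a convex underestimator of $q(\cdot)$, namely

$$
\ell_{\mathcal D}(x)=\inf\{\langle\widehat Q,Y\rangle: Y\in\mathcal F,\ Ye^0=[1;x]\},\qquad x\in S.
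$$

We study the inverse question: which convex functions occur as $\ell_{\mathcal D}(\cdot)$? For a fixed $S$, the underestimator has only finitely many parameters, so it is natural to allow auxiliary variables. Let $P\subseteq\mathbb R^k$ and $h:P\to\mathbb R$. We call $h$ a *section* of $\ell_{\mathcal D}(\cdot)$ if $h(z)=\ell_{\mathcal D}(\iota(z))$ for an affine map $\iota:P\to S$. We call $h$ a *marginal* if there is a linear map $T$ such that $TS=P$ and

$$
h(z)=\inf\{\ell_{\mathcal D}(x):x\in S,\ Tx=z\},\qquad z\in P.
$$

We prove the following results.

1. If $S$ is bounded, then $\ell_{\mathcal D}(\cdot)$ is Lipschitz continuous on all of $S$, including its boundary (Proposition 4.1).

2. A function on a polytope is a section, or a marginal, for some instance with a bounded feasible region if and only if it is Lipschitz continuous and semidefinite representable (Proposition 4.2).

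3. For arbitrary $S$, a finite underestimator that does not decrease linearly along any ray is bounded below by $-C\sqrt{1+e^Tx}$ (Corollary 4.2).

4. The decay exponents of $\ell_{\mathcal D}(\cdot)$ at infinity are exactly $1$ and the nonzero rational numbers $\alpha\le1/2$. Each of them occurs with $\ell^*$ finite (Proposition 4.4).

The closest earlier work starts from a given instance and studies its underestimator. Burer [4] proved that the copositive relaxation is exact. Its underestimator is the convex envelope of $q(\cdot)$ if $S$ is bounded [1, 14] or, more generally, has no recession direction of negative curvature [14]. Gabl and Bomze [7] extended this viewpoint to optimal value functions, which leads to marginals of the copositive underestimator. Laraki [10] showed that taking convex envelopes on a polytope preserves Lipschitz continuity. This does not cover $\ell_{\mathcal D}(\cdot)$, which in general lies below the envelope.

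For the doubly nonnegative relaxation, it is shown in [14] that $\ell_{\mathcal D}(\cdot)$ agrees with $q(\cdot)$ at local minimizers when $S$ is bounded. The same paper gives unbounded feasible regions on which $\ell_{\mathcal D}(\cdot)$ is identically $-\infty$ although $\ell^*$ is finite. For box constraints, Qiu and Yıldırım [12] determine where the SDP-RLT underestimator agrees with $q(\cdot)$. Attainment of the SDP-RLT bound is a hypothesis in [15, Theorem 2], and our examples show that it does not follow from finiteness. We are not aware of earlier work on the inverse question or on the decay rates.

If quadratic constraints were allowed, one could write any linear matrix inequality directly into the relaxation. In (QP), the lifted constraints are dictated by the polyhedron. Our construction therefore places the matrix inequality in the objective function, and its main step is to show that the many unintended product constraints do no harm. We use two familiar devices there: products of linear inequalities, as in McCormick [11], and averaging over signs. The square-root bound rests on one step of facial reduction [3], in the spirit of Sturm's error bounds [13].

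Section 2 collects the tools that we need, and Section 3 presents the construction. Section 4 contains the main results for bounded and unbounded feasible regions. Section 5 discusses what remains open.

### 1.1 Notation

The space of real symmetric $n\times n$ matrices is $\mathcal S^n$, and $\mathcal N^n$ is its cone of componentwise nonnegative matrices. Norms are Euclidean or Frobenius norms. Coordinates of $\mathbb R^{n+1}$ are indexed by $0,\dots,n$. The unit vectors are $e^j$, and $e$ is the vector of ones. Bold letters denote index sets, and $u_{\mathbf P}$ and $N_{\mathbf{PP}}$ denote the corresponding subvector and submatrix. We put

$$
L=\{d\in\mathbb R^n_+:Ad=0\},\qquad W=\{[x_0;x]\in\mathbb R^{n+1}:Ax=x_0b\},\qquad W_+=W\cap\mathbb R^{n+1}_+ .
$$

Since $\widehat A\succeq0$ has null space $W$, a matrix $Y\in\mathcal D^{n+1}$ belongs to $\mathcal F$ if and only if its columns lie in $W_+$.

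## 2 Preliminaries

We use three classical facts.

* *Hoffman's bound* [9]. For each matrix $B$ there is a constant $C$ such that, whenever $\{v:Bv\le f\}$ is nonempty, the distance from any point $v'$ to this set is at most $C\|(Bv'-f)_+\|$.
* *Conic duality* [2]. If a conic program is strictly feasible and bounded below, then its dual attains the same optimal value.
* *Growth of semialgebraic functions* [8]. As $R\to\infty$, a semialgebraic function of $R$ is either eventually zero or asymptotic to $\gamma R^\alpha$, with $\gamma\ne0$ and $\alpha\in\mathbb Q$.

### 2.1 Quadratic Programs in Inequality Form

Let $\Omega=\{v:g_j(v)\ge0,\ j=1,\dots,n\}$ be a nonempty polyhedron that contains no line, where the $g_j$ are affine and $g_n\equiv1$. Let $p(v)$ be a quadratic polynomial. The map $g=(g_1,\dots,g_n)$ is injective, and its range has the form $\{x:Ax=b\}$. Every affine function of $v$ is a linear combination of the $g_j$, so $p=q\circ g$ for suitable $Q$ and $c$. This gives an instance of (QP) with $S=g(\Omega)$, which we call the *standard form* of $(\Omega,p)$.

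A *pseudo-expectation* on $\Omega$ is a linear functional $E$ on the polynomials of degree at most two such that

$$
E[1]=1,\qquad E[a^2]\ge0\ \text{ for every affine } a,\qquad E[g_ig_j]\ge0\ \text{ for all } i,j .
$$

Equivalently, $E[ab]=\vec a\cdot\vec b$ for a linear map $a\mapsto\vec a$ from the affine functions into a Euclidean space, with $\|\vec 1\|=1$ and $\vec g_i\cdot\vec g_j\ge0$. Since $g_n\equiv1$, we have $E[v]\in\Omega$. Evaluation at a point of $\Omega$ is a pseudo-expectation.

The next lemma records the usual equivalence between the two forms of the relaxation.

**Lemma 2.1.** *For the standard form of $(\Omega,p)$ and each $\bar v\in\Omega$,*

$$
\ell_{\mathcal D}(g(\bar v))=\inf\{E[p]:E\text{ is a pseudo-expectation on }\Omega,\ E[v]=\bar v\}.
$$

*Proof.* If $Y$ is the Gram matrix of vectors $y^0,\dots,y^n$, then $\langle\widehat A,Y\rangle=\sum_i\|b_iy^0-\sum_jA_{ij}y^j\|^2$. The linear relations among $1,g_1,\dots,g_n$ are generated by the relations $b_i-\sum_jA_{ij}g_j=0$. Hence $\langle\widehat A,Y\rangle=0$ if and only if the assignment $1\mapsto y^0$, $g_j\mapsto y^j$ extends linearly to all affine functions. This identifies feasible matrices with pseudo-expectations. Under this identification, $Ye^0=[1;g(E[v])]$ and $\langle\widehat Q,Y\rangle=E[p]$. ∎

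### 2.2 Semidefinite Representable Functions

A set is *semidefinite representable* if it is an affine image of a set $\{v:M(v)\succeq0\}$, where $M$ is an affine map into some $\mathcal S^r$. A function is semidefinite representable if its epigraph is, and it is then convex. Examples include $t\mapsto t^\gamma$ on $[0,1]$ for rational $\gamma\ge1$ [2].

A standard facial reduction argument gives a representation that is stable under small violations.

**Lemma 2.2.** *Let $P\subset\mathbb R^k$ be a polytope with nonempty interior, and let $h:P\to\mathbb R$ be Lipschitz continuous and semidefinite representable. Then there exist $\rho_0\ge0$ and a map $M(z,u)=F(z)+G(u)\in\mathcal S^r$, with $F$ affine and $G$ linear, such that:*

1. *The set $\Sigma=\{(z,u):M(z,u)\succeq0\}$ is bounded. For each $z\in P$, it contains a point $(z,u)$ with $u_1=h(z)$.*
2. *If $z\in P$, $\varepsilon\ge0$ and $M(z,u)+\varepsilon I\succeq0$, then $h(z)\le u_1+\rho_0\varepsilon$.*
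3. *Every $M(z,u)$ has the $2\times2$ identity matrix as a principal submatrix.*

*Proof.* The set $\Gamma=\{(z,t):z\in P,\ h(z)\le t\le1+\max_P h\}$ is compact, semidefinite representable, and has nonempty interior. Write $\Gamma=\pi(\Sigma)$, where $\pi$ is affine and $\Sigma=\{v\in\mathbb R^s:M(v)\succeq0\}$. Choose the order $r$ of $M$ as small as possible and, subject to this, choose $s$ as small as possible.

The set $\Sigma$ has an interior point $v^\circ$, since otherwise we could restrict to its affine hull. Suppose that $M(v^\circ)w=0$ with $w\ne0$. The affine function $w^TM(v)w$ is nonnegative near $v^\circ$ and vanishes at $v^\circ$, so it is identically zero. Thus $M(v)w=0$ near $v^\circ$, and hence everywhere. Restricting $M$ to $w^\perp$ would decrease $r$. Therefore $M(v^\circ)\succ0$, and after scaling we have $M(v^\circ)\succeq I$.

Suppose next that $\Sigma$ has a recession direction $d\ne0$. Then $D=M(d)-M(0)\succeq0$, and $\pi$ is constant along $d$ because $\Gamma$ is bounded. Let $M'(v)$ be the restriction of the quadratic form $M(v)$ to the null space of $D$, and let $\Sigma'=\{v:M'(v)\succeq0\}\supseteq\Sigma$. If $M'(v)\succ0$, then $M(v+\theta d)\succ0$ for large $\theta$, so $\pi(v)\in\Gamma$. Such points are dense in $\Sigma'$, since $M'(v^\circ)\succ0$. As $\Gamma$ is closed, $\pi(\Sigma')=\Gamma$. Both $M'$ and $\pi$ are constant along $d$, so restricting $v$ to $d^\perp$ contradicts minimality. Thus $\Sigma$ is bounded.

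Since $\pi$ is surjective, we can choose affine coordinates $v=(z,u)$ in which $\pi(v)=(z,u_1)$. This proves the first assertion.

If $M(v)+\varepsilon I\succeq0$, then $v'=(z',u')=(v+\varepsilon v^\circ)/(1+\varepsilon)$ lies in $\Sigma$, and $v-v'=\varepsilon(v'-v^\circ)$. Let $\Delta$ be the diameter of $\Sigma$, and let $\lambda$ be a Lipschitz constant of $h$. For $z\in P$, we obtain

$$
h(z)\le h(z')+\lambda\Delta\varepsilon\le u_1'+\lambda\Delta\varepsilon\le u_1+(1+\lambda)\Delta\varepsilon .
$$

This proves the second assertion. Appending a constant identity block to $M$ gives the third without affecting the other two. ∎

## 3 A Penalty Construction

We now show how a linearly constrained problem can impose equations $E[p_l]=0$ on its relaxation. The data are a nonempty polyhedron $P\subseteq\mathbb R^k$ that contains no line, a quadratic polynomial $p_0(z,w)$, and polynomials

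$$
p_l=a_{l1}b_{l1}+a_{l2}b_{l2}+a_{l3}b_{l3},\qquad l=1,\dots,N,
$$

where the $a_{li}$ and $b_{li}$ are affine functions of $(z,w)$, possibly zero.

For $\bar z\in P$ and $Z\succeq0$, define a functional $E_{\bar z,Z}$ by choosing a unit vector $\vec1$, putting $\vec z_i=\bar z_i\vec 1$, and choosing vectors $\vec w_j$ orthogonal to $\vec 1$ with Gram matrix $Z$. We call $(\bar z,Z)$ *admissible* if, for $l=1,\dots,N$,

$$
E_{\bar z,Z}[p_l]=0\qquad\text{and}\qquad E_{\bar z,Z}[a_{li}b_{lj}]=0\quad\text{whenever } i\ne j. \tag{1}
$$

We always include the zero polynomials $w_j\cdot0$ among the $p_l$. They do not affect admissibility, and they ensure that every $w_j$ is one of the $a_{li}$.

Introduce two scalar variables $\xi$ and $\eta$. For each index $\kappa=(l,\sigma)$ with $\sigma\in\{-1,1\}^5$, put

$$
a_\kappa=\sum_{i=1}^3\sigma_ia_{li}+\sigma_4\xi,\qquad b_\kappa=\sum_{i=1}^3\sigma_ib_{li}+\sigma_5\eta .
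$$

The cross terms cancel on averaging over $\sigma$, so

$$
\frac1{32}\sum_\sigma a_{(l,\sigma)}b_{(l,\sigma)}=p_l. \tag{2}
$$

With further variables $s_\kappa,t_\kappa$ and a parameter $\rho\ge0$, define

$$
\Omega=\{(z,w,\xi,\eta,s,t):z\in P,\ \ s_\kappa\pm a_\kappa\ge0,\ \ t_\kappa\pm b_\kappa\ge0\ \text{ for all }\kappa\},
\qquad p=p_0+\frac\rho{32}\sum_\kappa s_\kappa t_\kappa .
$$

For $\tau>0$, let $\Omega_\tau$ be obtained by adding the constraints $s_\kappa\le5\tau$ and $t_\kappa\le5\tau$. The variables $w,\xi,\eta$ are linear combinations of the $a_\kappa$ and $b_\kappa$. Hence $\Omega$ contains no line, and $\Omega_\tau$ is bounded whenever $P$ is.

**Proposition 3.1.** *The following statements hold.*

1. *Every pseudo-expectation $E$ on $\Omega$ or $\Omega_\tau$ satisfies*
$$E[p]\ge E[p_0]+\rho\sum_{l=1}^N|E[p_l]|.$$
2. *There is a constant $C$, depending only on the $a_{li}$ and $b_{li}$, with the following property. If $(\bar z,Z)$ is admissible and $\tau\ge C(1+\|\bar z\|+\|Z\|^{1/2})$, then there is a pseudo-expectation $E$ on $\Omega_\tau$, and hence on $\Omega$, such that*
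$$E[(z,w,\xi,\eta,s,t)]=(\bar z,0,0,0,\tau e,\tau e),\qquad E[p]=E_{\bar z,Z}[p_0].$$

*Proof.* Omitting the index $\kappa$, we have

$$
2(st\pm ab)=(s+a)(t\pm b)+(s-a)(t\mp b).
$$

Therefore $E[s_\kappa t_\kappa]\ge|E[a_\kappa b_\kappa]|$. The first assertion follows from (2).

For the second assertion, start with the vectors that define $E_{\bar z,Z}$. Choose $C>0$ so that all $\vec a_{li}$ and $\vec b_{li}$ have norm at most $\tau/120$, and put $\theta=\tau/20$. Take new orthonormal vectors $f'$, $f''$ and $f^\kappa$, orthogonal to all previous vectors, and set $\vec\xi=\theta f'$ and $\vec\eta=\theta f''$. By these choices and (1),

$$
|E[a_\kappa]|,\ |E[b_\kappa]|\le\theta/2,\qquad \|\vec a_\kappa\|,\ \|\vec b_\kappa\|\le\tau/10,\qquad \vec a_\kappa\cdot\vec b_\kappa=0 .
$$

Define

$$
n^\kappa=\vec1-\frac{\sigma_4E[a_\kappa]}\theta f'-\frac{\sigma_5E[b_\kappa]}\theta f'',\qquad
\vec s_\kappa=\tau\bigl(n^\kappa+\|n^\kappa\|f^\kappa\bigr),\qquad
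\vec t_\kappa=\tau\bigl(n^\kappa-\|n^\kappa\|f^\kappa\bigr).
$$

The vector $n^\kappa$ is orthogonal to $\vec a_\kappa$ and $\vec b_\kappa$. Thus $\vec s_\kappa,\vec t_\kappa,\vec a_\kappa,\vec b_\kappa$ are pairwise orthogonal. We have $E[s_\kappa]=E[t_\kappa]=\tau$ and $E[s_\kappa t_\kappa]=0$, so $E$ has the stated mean and objective value.

It remains to check all products of constraints. The vector $n^\kappa-\vec1$ is orthogonal to $\vec1$ and has squared norm at most $1/2$. Hence $1/2\le n^\kappa\cdot n^{\kappa'}\le3/2$ for all $\kappa,\kappa'$. It follows that all the vectors $\vec s_\kappa,\vec t_\kappa$ have norm at most $2\tau$. Any two of them, other than a pair $\vec s_\kappa,\vec t_\kappa$ with the same index, have inner product at least $\tau^2/2$.

Call $\vec s_\kappa\pm\vec a_\kappa$ and $\vec t_\kappa\pm\vec b_\kappa$ the *lower slacks*, and call $5\tau\vec1-\vec s_\kappa$ and $5\tau\vec1-\vec t_\kappa$ the *upper slacks*. A lower slack has norm at most $2.1\tau$, and its inner product with $\vec 1$ is at least $0.9\tau$. The cases are as follows.

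* The products $(\vec s_\kappa\pm\vec a_\kappa)\cdot(\vec t_\kappa\pm\vec b_\kappa)$ vanish for all four choices of signs.
* Every other product of two lower slacks is at least $\tau^2/2-2(2\tau)(\tau/10)-(\tau/10)^2>0$.
* The product of an upper and a lower slack is at least $(5\tau)(0.9\tau)-(2\tau)(2.1\tau)>0$.
* The product of two upper slacks is at least $25\tau^2-10\tau^2>0$.
* The constraints of $P$ and the constraint $1\ge0$ are mapped to nonnegative multiples of $\vec1$, and $\vec 1$ has a positive inner product with every slack.

Thus $E$ is a pseudo-expectation on $\Omega_\tau$. ∎

## 4 Bounded and Unbounded Feasible Regions

### 4.1 Bounded Feasible Region

A continuous semidefinite representable function on a polytope need not be Lipschitz continuous, as $-\sqrt z$ on $[0,1]$ shows. We first prove that the relaxation never produces such behavior.

**Proposition 4.1.** *Let $S$ be bounded. There is a constant $\lambda$, depending only on $A$ and $b$, such that for all $Y\in\mathcal F$ and $u'\in W_+$ there exists $Y'\in\mathcal F$ with*

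$$
Y'e^0=u',\qquad\|Y'-Y\|\le\lambda\|u'-Ye^0\|. \tag{3}
$$

*Consequently, $|\ell_{\mathcal D}(x)-\ell_{\mathcal D}(x')|\le\lambda\|\widehat Q\|\,\|x-x'\|$ for all $x,x'\in S$.*

*Proof.* Since $S$ is bounded, there is a constant $\beta$ such that $\|u\|\le\beta u_0$ on $W_+$. In particular,

$$
\|Ye^j\|\le\beta Y_{0j},\qquad Y\in\mathcal F,\quad j=0,\dots,n. \tag{4}
$$

We first construct nonnegative projections onto the faces of $W_+$. Let $\mathbf P$ be the support of some $f\in W_+$, and let $\mathbf Z$ be its complement. Choose a linear map $B:\mathbb R^{|\mathbf Z|}\to W$ such that $(Bu_{\mathbf Z})_{\mathbf Z}=u_{\mathbf Z}$ for all $u\in W$. Define a square matrix $\Pi$ by

$$
(\Pi u)_{\mathbf Z}=0,\qquad(\Pi u)_{\mathbf P}=\bigl(u-Bu_{\mathbf Z}+\gamma(e^Tu_{\mathbf Z})f\bigr)_{\mathbf P},\qquad u\in\mathbb R^{n+1}.
$$

For large $\gamma$, this matrix is componentwise nonnegative. For $u\in W$, we have $\Pi u=u-Bu_{\mathbf Z}+\gamma(e^Tu_{\mathbf Z})f\in W$. Thus $Y\in\mathcal F$ implies $\Pi Y\Pi^T\in\mathcal F$.

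The columns of $\Pi-I$ indexed by $\mathbf P$ vanish. Hence $\Pi Y\Pi^T-Y=(\Pi-I)Y\Pi^T+Y(\Pi-I)^T$ involves only the rows and columns of $Y$ indexed by $\mathbf Z$. By (4),

$$
\|\Pi Y\Pi^T-Y\|\le C\|(Ye^0)_{\mathbf Z}\|,\qquad Y\in\mathcal F. \tag{5}
$$

Fix one such $\Pi$ for each of the finitely many supports, and a constant $C$ that works for all of them.

Now put $u=Ye^0$ and $d=u'-u$. We prove by induction on $k$ that (3) holds with a constant $\lambda_k$ whenever $u+u'$ has at most $k$ nonzero components.

If $d=0$, take $Y'=Y$. This includes the case $k=0$. If $d\ge0$ and $d\ne0$, take $Y'=Y+dd^T/d_0$, for which $\|Y'-Y\|\le\beta\|d\|$.

Otherwise, let $\theta\ge1$ be the largest number such that $u''=u+\theta d\ge0$. The support $\mathbf P$ of $u''$ is a proper subset of the support of $u+u'$. Let $Y^1=\Pi Y\Pi^T$ for the corresponding matrix $\Pi$. Since $u_{\mathbf Z}=-\theta d_{\mathbf Z}$, inequality (5) gives

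$$
\|Y^1-Y\|\le C\theta\|d\|,\qquad\|Y^1e^0-u''\|\le(C+1)\theta\|d\|.
$$

Both $Y^1e^0$ and $u''$ are supported in $\mathbf P$. By induction, there exists $Y''\in\mathcal F$ with $Y''e^0=u''$ and

$$
\|Y''-Y\|\le\bigl(C+\lambda_{k-1}(C+1)\bigr)\theta\|d\|.
$$

The convex combination $Y'=Y+(Y''-Y)/\theta$ then satisfies (3). This completes the induction, with $\lambda_k=\max\{\beta,\ C+\lambda_{k-1}(C+1)\}$.

By (4), the infimum defining $\ell_{\mathcal D}(x)$ is taken over a compact set. Applying (3) to a minimizer, with $u'=[1;x']$, and then exchanging $x$ and $x'$ proves the last assertion. ∎

We can now answer our question for bounded feasible regions.

**Proposition 4.2.** *Let $P\subset\mathbb R^k$ be a nonempty polytope and let $h:P\to\mathbb R$. The following are equivalent.*

1. *The function $h$ is Lipschitz continuous and semidefinite representable.*
2. *The function $h$ is a section of $\ell_{\mathcal D}(\cdot)$ for an instance of (QP) with a bounded feasible region.*
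3. *The function $h$ is a marginal of $\ell_{\mathcal D}(\cdot)$ for an instance of (QP) with a bounded feasible region.*

*Moreover, if these conditions hold and $\delta\ge0$ is given, then there is a single bounded instance, with a linear map $T$ from $S$ onto $P$ and an affine map $\iota:P\to S$, such that*

$$
T\iota(z)=z,\qquad\ell_{\mathcal D}(\iota(z))=h(z),\qquad\ell_{\mathcal D}(x)\ge h(Tx),\qquad q(x)\ge h(Tx)+\delta \tag{6}
$$

*for all $z\in P$ and $x\in S$.*

*Proof.* Let $S$ be bounded. The infimum defining $\ell_{\mathcal D}(x)$ is attained, so the epigraph of $\ell_{\mathcal D}(\cdot)$ is semidefinite representable. Together with Proposition 4.1, this shows that every section on a polytope satisfies condition 1.

The infimum defining a marginal is also attained, so its epigraph is a linear image of that of $\ell_{\mathcal D}(\cdot)$. By Hoffman's bound, for $x\in S$ and $z'\in TS$ there exists $x'\in S$ with $Tx'=z'$ and $\|x'-x\|\le C\|z'-Tx\|$. Hence every marginal is Lipschitz continuous and satisfies condition 1.

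Conversely, assume condition 1. It suffices to establish (6), which implies conditions 2 and 3. Passing to the affine hull of $P$, we may assume that $P$ has nonempty interior. Let $M=F+G$ and $\rho_0$ be given by Lemma 2.2. Apply the construction of Section 3 with $\rho=\rho_0+\delta$, with auxiliary variables $w=(\omega,u,y)$, where $\omega\in\mathbb R$ and $y\in\mathbb R^r$, and with

$$
p_0=\omega u_1,\qquad p_{ij}=y_i\cdot y_j+1\cdot\bigl(-F_{ij}(z)\bigr)+\omega\cdot\bigl(-G_{ij}(u)\bigr),\qquad1\le i,j\le r.
$$

Our instance is the standard form of $(\Omega_\tau,p)$, with $\tau$ chosen below. Let $T$ recover $z$ from $x$. Since $x_n=1$, this map can be taken to be linear.

*Lower bounds.* Given a pseudo-expectation $E$, put

$$
\bar z=E[z],\qquad \bar u=E[\omega u],\qquad \varepsilon=\sum_{i,j}|E[p_{ij}]|.
$$

The matrix $E[yy^T]$ is positive semidefinite, and $\|E[yy^T]-M(\bar z,\bar u)\|\le\varepsilon$. Thus $M(\bar z,\bar u)+\varepsilon I\succeq0$. Proposition 3.1 and Lemma 2.2 yield

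$$
E[p]\ge\bar u_1+\rho\varepsilon\ge h(\bar z)+\delta\varepsilon. \tag{7}
$$

By Lemma 2.1, $\ell_{\mathcal D}(x)\ge h(Tx)$.

If $E$ is evaluation at a point, choose a unit vector that is orthogonal to $y$ and supported on the $2\times2$ identity block of $M$. The quadratic form $yy^T-M(\bar z,\bar u)$ takes the value $-1$ at this vector, so $\varepsilon\ge1$. Hence (7) also gives $q(x)\ge h(Tx)+\delta$.

*Upper bound.* Given $\bar z\in P$, choose $(\bar z,\bar u)\in\Sigma$ with $\bar u_1=h(\bar z)$. Let $Z$ be block diagonal, with the block $[1;\bar u][1;\bar u]^T$ for $(\omega,u)$ and the block $M(\bar z,\bar u)$ for $y$.

The vectors associated with $y$, with $(1,z)$, and with $(\omega,u)$ span three mutually orthogonal subspaces. This gives the second condition in (1). The first holds because

$$
E_{\bar z,Z}[p_{ij}]=M_{ij}(\bar z,\bar u)-F_{ij}(\bar z)-G_{ij}(\bar u)=0.
$$

Thus $(\bar z,Z)$ is admissible, and $E_{\bar z,Z}[p_0]=h(\bar z)$. Since $\Sigma$ is bounded, one value of $\tau$ satisfies the hypothesis of Proposition 3.1 for all $\bar z\in P$. The affine map $\iota(z)=g(z,0,0,0,\tau e,\tau e)$ therefore satisfies $T\iota(z)=z$ and $\ell_{\mathcal D}(\iota(z))\le h(z)$. Together with the lower bounds, this proves (6). ∎

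The instance has $O(r^2)$ variables in addition to one for each facet of $P$. By (6), the convex envelope of $q(\cdot)$ lies above $h(Tx)+\delta$. The prescribed function is thus created by the relaxation, as far below the envelope as we wish.

For the copositive relaxation on a polytope, the minimizers of the underestimator form the convex hull of the optimal set of (QP) [14]. This convex hull is a polytope, because every optimal solution lies in a face on which $q(\cdot)$ is convex. The doubly nonnegative relaxation admits no comparable description.

**Corollary 4.1.** *A nonempty set $\Gamma\subset\mathbb R^k$ is a linear image of the set of minimizers of $\ell_{\mathcal D}(\cdot)$, for some instance with a bounded feasible region, if and only if $\Gamma$ is compact and semidefinite representable.*

*Proof.* The set of minimizers is a sublevel set of a continuous semidefinite representable function on a polytope, which gives necessity. For sufficiency, apply (6) to the distance from $\Gamma$, restricted to a box containing $\Gamma$. ∎

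The freedom to choose the polytope $S$ is needed in Proposition 4.2.

**Example 4.1.** Let $S$ be the unit simplex. Then

$$
\ell_{\mathcal D}(x)=2c^Tx+\min\{\langle Q,X\rangle:X\in\mathcal D^n,\ Xe=x\}.
$$

Fix $x>0$ and a minimizer $X$. The map $v\mapsto\operatorname{Diag}(v)Xv$ has the positive definite Jacobian $\operatorname{Diag}(x)+X$ at $v=e$, so it has a smooth local inverse $v(x')$. For $x'\in S$ near $x$, the matrix $\operatorname{Diag}(v(x'))X\operatorname{Diag}(v(x'))$ is feasible at $x'$. The convex function $\ell_{\mathcal D}(\cdot)$ thus has a smooth local majorant that touches it at $x$, and is therefore differentiable there. The same argument applies within the relative interior of every face. Consequently, $|z|$ on $[-1,1]$ is not a section for any instance over the unit simplex.

### 4.2 Unbounded Feasible Region

A quadratic program that is bounded below attains its infimum [6]. One that is unbounded below decreases at least linearly along a ray [5]. A general semidefinite representable function, in contrast, can decrease like $-z^\alpha$ for any rational $\alpha\in(0,1)$. In view of Proposition 4.2, one might expect the relaxation to reproduce all these rates. The next result shows that it cannot.

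**Proposition 4.3.** *Consider any instance of (QP) and any $a\in\mathbb R^n$. Suppose that*

$$
\nu(\varepsilon)=\inf_{x\in S}\{\ell_{\mathcal D}(x)+\varepsilon a^Tx\}
$$

*is finite for every $\varepsilon\in(0,1]$. Then there is a constant $C$ such that $\nu(\varepsilon)\ge-C/\varepsilon$ for all $\varepsilon\in(0,1/2]$.*

*Proof.* Let $\widehat Q_\varepsilon$ be obtained from $\widehat Q$ by replacing $c$ with $c+\varepsilon a/2$. Then $\nu(\varepsilon)$ is the optimal value of the relaxation with objective matrix $\widehat Q_\varepsilon$.

*Step 1: Dual certificates.* A coordinate that vanishes on $S$ vanishes on $W_+$, so the corresponding row and column of every $Y\in\mathcal F$ are zero. After deleting such coordinates, there is a vector $f\in W$ with $f>0$. Adding to $ff^T$ a small multiple of the orthogonal projector onto $W$ gives a componentwise positive matrix in $\mathcal F$ that is positive definite on $W$. The relaxation is therefore strictly feasible when regarded as a problem over matrices with range in $W$ (compare [15]).

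Call $(\varepsilon,\gamma,N)\in(0,1]\times\mathbb R\times\mathcal N^{n+1}$ a *certificate* if

$$
H=\widehat Q_\varepsilon+\gamma e^0(e^0)^T-N
$$

is positive semidefinite on $W$. By conic duality, a certificate exists for every $\varepsilon\in(0,1]$. The certificates form a convex set.

*Step 2: A common null space.* Choose $d\in\{0\}\times L$ with maximal support $\mathbf U$, scaled so that $d_{\mathbf U}\ge e$. Let $\mathbf B$ be the complement of $\mathbf U$, and note that $0\in\mathbf B$. Since $d^THd\ge0$, every certificate satisfies

$$
\sum_{i,j\in\mathbf U}N_{ij}\le d^T\widehat Qd. \tag{8}
$$

The variables indexed by $\mathbf B$ are bounded on $S$. Hence there is a constant $\beta$ such that $u_j\le\beta u_0$ for all $u\in W_+$ and $j\in\mathbf B$. Every feasible solution $Y$ of the relaxation therefore satisfies

$$
Y_{jj}\le\beta Y_{0j}\le\beta^2,\qquad j\in\mathbf B. \tag{9}
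$$

Put $W_0=\{u\in W:u_{\mathbf B}=0\}$. Each certificate determines a subspace $\{u\in W_0:u^THu=0\}$, and the midpoint of two certificates determines the intersection of their subspaces. Fix a certificate $(\varepsilon^\circ,\gamma^\circ,N^\circ)$, with matrix $H^\circ$, whose subspace $K$ has the smallest dimension. Then $K$ is contained in the subspace of every certificate. By positive semidefiniteness on $W$, every certificate satisfies

$$
u^THv=0,\qquad u\in K,\quad v\in W. \tag{10}
$$

*Step 3: Bounded multipliers.* Fix $\varepsilon\in(0,1/2]$, and put

$$
\theta=\varepsilon/2,\qquad \varepsilon_1=\frac{\varepsilon-\theta\varepsilon^\circ}{1-\theta}\in(0,1].
$$

Take a certificate $(\varepsilon_1,\gamma,N)$ with matrix $H$, and consider the following linear system in $N'$:

$$
N'\in\mathcal N^{n+1},\qquad N'_{\mathbf{UU}}=N_{\mathbf{UU}},\qquad u^TN'v=u^T\widehat Q_{\varepsilon_1}v,
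$$

where $u$ and $v$ run over fixed bases of $K$ and $W$, respectively. By (10), and because $u_0=0$ on $K$, the matrix $N$ is a solution. The coefficients do not depend on $\varepsilon$, and the right-hand sides are uniformly bounded by (8). Hoffman's bound, applied at the origin, gives a solution $N'$ whose norm is bounded independently of $\varepsilon$.

As a quadratic form, $H'=\widehat Q_{\varepsilon_1}-N'$ agrees with $H$ on $W_0$, so it is positive semidefinite there. It also satisfies (10). Consequently,

$$
H''=(1-\theta)H'+\theta H^\circ=\widehat Q_\varepsilon+\theta\gamma^\circ e^0(e^0)^T-\bigl((1-\theta)N'+\theta N^\circ\bigr) \tag{11}
$$

satisfies (10), and $\|H''\|\le C_1$ for a constant $C_1$ independent of $\varepsilon$.

*Step 4: Completing the square.* Take orthogonal decompositions $W_0=K\oplus W_1$ and $W=W_0\oplus W_2$. There exists $\delta>0$ such that $u^TH^\circ u\ge\delta\|u\|^2$ on $W_1$. For $u=u^0+u^1+u^2\in K\oplus W_1\oplus W_2$, we obtain

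$$
u^TH''u\ge\theta\delta\|u^1\|^2-2C_1\|u^1\|\|u^2\|-C_1\|u^2\|^2\ge-\Bigl(\frac{C_1^2}{\theta\delta}+C_1\Bigr)\|u^2\|^2 .
$$

The map $u\mapsto u_{\mathbf B}$ is injective on $W_2$, and $u_{\mathbf B}=u^2_{\mathbf B}$. Hence $u^TH''u\ge-(C_2/\varepsilon)\|u_{\mathbf B}\|^2$ on $W$, with $C_2$ independent of $\varepsilon$.

Every feasible $Y$ is componentwise nonnegative and is a sum of matrices $uu^T$ with $u\in W$. By (11) and (9),

$$
\langle\widehat Q_\varepsilon,Y\rangle\ge\langle H'',Y\rangle-\theta\gamma^\circ\ge-\frac{C_2|\mathbf B|\beta^2}{\varepsilon}-|\gamma^\circ| .
$$

Taking the infimum over $Y$ proves the assertion. ∎

For example, $h(z)=-z^{3/4}$ is Lipschitz continuous and semidefinite representable on $[1,\infty)$. It is not a marginal for any instance, because $\inf_z\{h(z)+\varepsilon z\}$ is of order $-\varepsilon^{-3}$. The characterization of marginals in Proposition 4.2 therefore does not extend to unbounded domains.

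Proposition 4.3 also provides a substitute for the theorem of Eaves.

**Corollary 4.2.** *If $\ell_{\mathcal D}(\cdot)$ is finite on $S$, then exactly one of the following holds.*

1. *There exist $\bar x\in S$, $d\in L$ and $\varepsilon>0$ such that $\ell_{\mathcal D}(\bar x+td)\le\ell_{\mathcal D}(\bar x)-\varepsilon t$ for all $t\ge0$.*
2. *There is a constant $C$ such that $\ell_{\mathcal D}(x)\ge-C\sqrt{1+e^Tx}$ for all $x\in S$.*

*Proof.* The two statements are clearly incompatible. Take $a=e$ in Proposition 4.3. If $\nu(\varepsilon)$ is finite for all $\varepsilon\in(0,1]$, then $\ell_{\mathcal D}(x)\ge-\varepsilon e^Tx-C/\varepsilon$ for $\varepsilon\in(0,1/2]$. The choice $\varepsilon=1/(2\sqrt{1+e^Tx})$ gives the second statement.

Otherwise, there exist $\varepsilon>0$ and $x^j\in S$ with $\ell_{\mathcal D}(x^j)+\varepsilon e^Tx^j\to-\infty$. A finite convex function has an affine minorant, so $e^Tx^j\to\infty$. Along a subsequence, $x^j/e^Tx^j\to d\in L$.

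Let $\bar x$ lie in the relative interior of $S$, fix $t\ge0$, and put $\theta_j=t/e^Tx^j$. The points $(1-\theta_j)\bar x+\theta_jx^j$ converge to the relative interior point $\bar x+td$, at which $\ell_{\mathcal D}(\cdot)$ is continuous. For large $j$, convexity bounds their values above by $(1-\theta_j)\ell_{\mathcal D}(\bar x)-\varepsilon t$. Passing to the limit gives the first statement. ∎

We finally determine all possible rates. Suppose that $\ell_{\mathcal D}(\cdot)$ is finite on $S$, and define

$$
\mu(R)=\inf\{\ell_{\mathcal D}(x):x\in S,\ e^Tx\le R\}.
$$

For large $R$, this function is finite, convex, nonincreasing and semialgebraic, and it tends to $\ell_{\mathcal D}$. Unless it is eventually constant, there is a unique nonzero rational number $\alpha$ such that either

$$
\ell_{\mathcal D}>-\infty,\quad \mu(R)-\ell_{\mathcal D}=\Theta(R^\alpha),\quad\alpha<0,
\qquad\text{or}\qquad
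\ell_{\mathcal D}=-\infty,\quad -\mu(R)=\Theta(R^\alpha),\quad0<\alpha\le1.
$$

We call $\alpha$ the *decay exponent* of the instance.

**Proposition 4.4.** *A nonzero rational number $\alpha$ is the decay exponent of an instance of (QP) if and only if $\alpha\le1/2$ or $\alpha=1$. Each such $\alpha$ occurs for an instance with $\ell^*$ finite. If $0<\alpha\le1/2$, the instance can also be chosen so that $\ell_{\mathcal D}(\cdot)$ is bounded below on every ray of $S$.*

*Proof.* Necessity follows from Corollary 4.2. For sufficiency, define $h:[0,1]\to\mathbb R$ by

$$
h(t)=\begin{cases}-1,&\alpha=1,\\ 0,&\alpha=1/2,\\ t^\gamma,\ \text{ where }\gamma=\dfrac{1-\alpha}{1-2\alpha}>1,&0<\alpha<1/2,\\ t^{1-\alpha},&\alpha<0.\end{cases}
$$

Let $P=\{z\in\mathbb R^3:1\le z_2\le z_1,\ z_3\ge0\}$, with the additional constraint $z_2\le1$ if $\alpha<0$. For $z_1\ge1$, put

$$
\psi(z_1)=\min\bigl\{z_1h(z_2/z_1)-\sqrt{z_2}\ :\ (z_1,z_2,0)\in P\bigr\}. \tag{12}
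$$

The function $\psi$ is nonincreasing, and $\psi(z_1)\ge-2z_1$. It equals $-z_1-\sqrt{z_1}$ if $\alpha=1$, $-\sqrt{z_1}$ if $\alpha=1/2$, and $z_1^\alpha-1$ if $\alpha<0$. If $0<\alpha<1/2$, the substitution $z_2=\theta z_1^{2\alpha}$ turns the expression in (12) into $z_1^\alpha(\theta^\gamma-\sqrt\theta)$. In that case, $\psi(z_1)$ is a fixed negative multiple of $z_1^\alpha$ for large $z_1$.

The function $h$ is Lipschitz continuous and semidefinite representable. Let $M(t,u)=F^0+tF^1+G(u)$ and $\rho_0$ be given by Lemma 2.2. Apply the construction of Section 3 with $\rho=\rho_0+3$, with auxiliary variables $w=(\omega,u,y,\zeta)$, where $\omega$ and $\zeta$ are scalars, and with

$$
\begin{aligned}
p_0&=\omega u_1-z_3,\\
p_{ij}&=y_i\cdot y_j+1\cdot\bigl(-z_1F^0_{ij}-z_2F^1_{ij}\bigr)+\omega\cdot\bigl(-G_{ij}(u)\bigr),\qquad 1\le i,j\le r,\\
p'&=\zeta\cdot\zeta+1\cdot(-z_2),\\
p''&=(z_3-\zeta)\cdot(z_3+\zeta).
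\end{aligned}
$$

Our instance is the standard form of $(\Omega,p)$.

*Lower bounds.* Given a pseudo-expectation $E$, put $\bar z=E[z]$, $\bar u=E[\omega u]$, and

$$
\varepsilon=\sum_{i,j}|E[p_{ij}]|+|E[p']|+|E[p'']|.
$$

As in the proof of Proposition 4.2, we have $\bar z_1M(\bar z_2/\bar z_1,\bar u/\bar z_1)+\varepsilon I\succeq0$. Dividing by $\bar z_1$ and applying Lemma 2.2 gives the first inequality below. The second follows from $p'+p''=z_3^2-z_2$ and $E[z_3^2]\ge\bar z_3^2$:

$$
\bar z_1h(\bar z_2/\bar z_1)\le\bar u_1+\rho_0\varepsilon,\qquad\bar z_3^2\le\bar z_2+\varepsilon. \tag{13}
$$

Since $\bar z_2\ge1$, we get $\bar z_3\le\sqrt{\bar z_2}+\varepsilon$. Proposition 3.1 now yields

$$
E[p]\ge\bar u_1-\bar z_3+(\rho_0+3)\varepsilon\ge\psi(\bar z_1)+2\varepsilon. \tag{14}
$$

In particular, $\ell_{\mathcal D}(\cdot)$ is finite on $S$. The components of $x$ include $z_1-z_2$, $z_2-1$ and $1$, so $z_1\le e^Tx$. Hence $\mu(R)\ge\psi(R)$.

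If $E$ is evaluation at a point, the identity block of $M$ gives $\varepsilon\ge z_1$, by the argument following (7). Then (14) shows that $q\ge\psi(z_1)+2z_1\ge0$ on $S$. Thus $\ell^*$ is finite.

*Upper bound.* Given $\bar z_1\ge1$, let $\bar z_2$ attain the minimum in (12), and put $\bar z_3=\sqrt{\bar z_2}$. Choose $\tilde u$ such that $(\bar z_2/\bar z_1,\tilde u)\in\Sigma$ and $\tilde u_1=h(\bar z_2/\bar z_1)$, and put $\bar u=\bar z_1\tilde u$. Let $Z$ be block diagonal, with blocks

$$
[1;\bar u][1;\bar u]^T,\qquad\bar z_1M(\bar z_2/\bar z_1,\tilde u),\qquad\bar z_2
$$

for $(\omega,u)$, $y$ and $\zeta$, respectively.

Condition (1) holds for the $p_{ij}$ as before. It holds for $p'$ and $p''$ because $\vec\zeta$ is orthogonal to $\vec1$ and $\|\vec\zeta\|^2=\bar z_2=\bar z_3^2$. Thus $(\bar z,Z)$ is admissible, and $E_{\bar z,Z}[p_0]=\psi(\bar z_1)$.

Since $\Sigma$ is bounded, $\|\bar z\|+\|Z\|^{1/2}=O(\bar z_1)$, so Proposition 3.1 applies with $\tau=O(\bar z_1)$. It gives a point $x\in S$ with $e^Tx\le C\bar z_1$ and $\ell_{\mathcal D}(x)\le\psi(\bar z_1)$, where $C$ does not depend on $\bar z_1$. We conclude that

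$$
\psi(R)\le\mu(R)\le\psi(R/C)
$$

for large $R$. The decay exponent is therefore $\alpha$.

*Rays.* If $0<\alpha\le1/2$, then $h\ge0$. By (13) and the first inequality in (14),

$$
\ell_{\mathcal D}(x)\ge-z_3+3\max\{0,\ z_3^2-z_2\},
$$

where $z$ is the point of $P$ corresponding to $x$. Along a ray on which $z_3$ is constant, the right-hand side is bounded below. Along any other ray, it tends to $+\infty$. ∎

Taking $\alpha<0$ gives a relaxation with a finite optimal value that is not attained. Taking $0<\alpha\le1/2$ gives an underestimator that is unbounded below on $S$, but bounded below on each of its rays. In both cases, (QP) itself has an optimal solution.

## 5 Concluding Remarks

On bounded feasible regions, Lipschitz continuity is the only property that distinguishes sections and marginals of doubly nonnegative underestimators from arbitrary semidefinite representable functions on polytopes. On unbounded feasible regions, the relaxation is more restricted than a general semidefinite program, since no decay exponent lies strictly between $1/2$ and $1$.

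We have classified the decay exponents, but we have not characterized all marginals arising from unbounded feasible regions. A second open problem concerns the other feasibility preserving relaxations of [14]. The proof of Proposition 4.1 applies to every closed convex cone between the completely positive and doubly nonnegative cones that is invariant under $Y\mapsto\Pi Y\Pi^T$ for componentwise nonnegative $\Pi$. The construction of Section 3 uses the doubly nonnegative cone itself, and we do not know which tighter cones admit a counterpart of Proposition 4.2.
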